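\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bc}{\bm c}
\newcommand{\bg}{\bm g}
\newcommand{\bh}{\bm h}
\newcommand{\bz}{\bm z}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title[The Critical Dimension of K-FAC for Deep PINNs]{The Critical Dimension of Kronecker-Factored Natural Gradient Descent for Deep Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Natural gradient descent (NGD) trains over-parameterized physics-informed neural networks (PINNs) at a rate that does not depend on the Gram matrix. It has been open whether its scalable Kronecker-factored approximation (K-FAC) keeps this rate. We show that the answer depends on the equation and on the dimension. The K-FAC metric of a PINN is exactly a tensor product of two Sobolev-type norms. For the Poisson, heat and wave equations with exactly imposed boundary conditions, it controls the Gauss--Newton matrix of all deep networks if and only if the Green function is square integrable, that is, in $d\le3$, $d=1$ and $d=1$ space dimensions respectively. In these cases, mini-batch K-FAC with small damping trains a wide, randomly initialized network of any depth to within $\varepsilon$ of the true solution in $\mathcal O(\log(1/\varepsilon))$ steps, with a contraction factor determined by the PDE alone. In all higher dimensions, with two or more hidden layers, every fixed learning rate is unstable once the damping is small. Keeping the damping of the forward Kronecker factor of order one restores the linear rate in every dimension.
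\end{abstract}

\maketitle

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{RPK} solve a partial differential equation (PDE) by minimizing the mean square of its residual over the weights of a network. This problem is badly conditioned, and the optimizer often decides whether the result is useful. Natural gradient descent (NGD), which here is the Gauss--Newton method, is far more accurate than first-order methods in experiments \cite{MZ}. Xu et al.\ \cite{Xu} gave a reason. For over-parameterized two-layer PINNs, NGD admits a learning rate of order one, and it reduces the training loss at a rate that does not involve the least eigenvalue $\lambda_0$ of the Gram matrix.

An NGD step solves a dense linear system whose size is the number of samples or of parameters. Kronecker-factored approximate curvature (K-FAC) \cite{MG} replaces it by two systems per layer, each of the size of the width. Its version for PINNs, due to Dangel, M\"uller and Zeinhofer \cite{DMZ}, scales to much larger networks. Xu et al.\ leave open the convergence of K-FAC for PINNs, as well as the treatment of mini-batches, deep networks and the generalization error. The main difficulty is that K-FAC replaces an average of products by a product of averages, and the two need not be close.

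We do not try to show that they are close. We identify the product of averages as a norm on functions of two copies of the space variable, from which the Gauss--Newton form is obtained by restriction to the diagonal. The stability of K-FAC then becomes a trace inequality, and this inequality has a critical dimension.

\subsection{Contributions}
\begin{itemize}
\item We show that one constant $\Lambda$ of the PDE bounds the Gauss--Newton matrix by the K-FAC matrix at every width and every value of the weights. We determine exactly when $\Lambda$ is finite for the polyharmonic, heat and wave equations (Theorems \ref{thm:all} and \ref{thm:dim}).
\item When $\Lambda<\infty$, mini-batch K-FAC approaches the true solution with a contraction factor that is independent of the Gram matrix, the activation and the depth (Theorem \ref{thm:sub}). For one hidden layer this holds in every dimension.
\item When $\Lambda=\infty$, the largest stable learning rate of a deep network tends to zero with the damping. In a range that includes the heat and wave equations in two and three space dimensions, every learning rate then leads to divergence or to stalling (Theorem \ref{thm:super}).
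\item Damping the two factors unequally removes the obstruction at no extra cost per step (Theorem \ref{thm:fix}).
\end{itemize}

\subsection{Related Works}

\textbf{First-order optimizers.} Analyses based on the neural tangent kernel \cite{JGH,Du} give convergence of the empirical loss of two-layer PINNs under gradient descent \cite{GGN,Xu} and Adam \cite{Gao}, under conditions that involve $\lambda_0$. Convergence to the solution of semilinear equations at infinite width is proved in \cite{SSC}. The view of PINN training as an operator preconditioning problem is developed in \cite{DR}.

\textbf{Second-order optimizers.} Besides \cite{Xu}, the closest result for PINNs is due to Riedl, Sirignano and Spiliopoulos \cite{RSS}. They treat the exact regularized Newton and Gauss--Newton methods for one hidden layer, the population loss and exactly imposed boundary conditions. They prove convergence to the solution, with geometric rates on finitely many modes. For the exact block-diagonal Gauss--Newton preconditioner, the preconditioned kernel is bounded by the number of blocks \cite{PKH}. We decide when such a bound survives the Kronecker factorization.

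For regression on a fixed sample, fast convergence of the training loss under K-FAC is proved in \cite{ZMG} for two layers and in \cite{KO} for deep networks. The product form of the K-FAC kernel, which we use in \eqref{eq:P}, appears in both. To our knowledge, no convergence theorem for K-FAC on PINNs was available, and the critical dimension has not been observed.

\subsection{Notations}
We write $\|\cdot\|$ for the norm of $L^2(\nu)$, where $\nu$ is the sampling measure, and also for operator norms. Parameters carry the Frobenius norm $\|\cdot\|_F$. The symbol $\otimes$ denotes the Hilbert tensor product, $^*$ the Hilbert adjoint, and $\ip{\xi}=(1+|\xi|^2)^{1/2}$. The space $C^\infty$ consists of restrictions of smooth functions on $\R^N$. The constant $C$, and the constants hidden in $\lesssim$, may depend on the problem, the activation and the depth. They never depend on the width, the batch size, the damping or the number of steps.

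\subsection{Organization of this Paper}
Section 2 describes the networks and the algorithm. Section 3 identifies the K-FAC metric and the critical dimension, and Section 4 treats the training dynamics. Limitations and conclusions follow in Sections 5 and 6. All proofs are in the Appendix.

\section{Problem Setup}

Let $D\subset\R^N$ be a bounded domain and $\nu$ a probability measure on $\bar D$. We consider
\[
\cL u=f,\qquad \cL=\sum_{|\alpha|\le q}c_\alpha(x)\partial^\alpha ,
\]
where $q\ge1$, the $c_\alpha$ are bounded and measurable, and $f\in L^2(\nu)$. Boundary and initial conditions are imposed by a fixed factor $\rho\in C^\infty$. Penalized conditions are covered by Remark \ref{rem:pen}.

We have three \emph{model problems}. Let $\Omega=\{\omega>0\}\subset\R^d$ be a bounded domain, with $\omega$ smooth and $\nabla\omega\ne0$ on $\partial\Omega$. Let $\nu$ be uniform on $D$, and take
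\[
\begin{array}{lllll}
\text{(E)}& D=\Omega,& \cL=(-\Delta)^{q/2},& \rho=\omega^{q/2},& q\text{ even},\\
\text{(P)}& D=(0,1)\times\Omega,& \cL=\partial_t-\Delta_y,& \rho=t\,\omega(y),& q=2,\\
\text{(W)}& D=(0,1)\times\Omega,& \cL=\partial_t^2-\Delta_y,& \rho=t^2\omega(y),& q=2.
\end{array}
\]
These have zero Dirichlet and initial data. Other data are reduced to this case by subtracting an extension.

The network has $H\ge1$ hidden layers of width $m$:
\[
\bz_1=\binom{x}{1},\qquad \bh_l=W_l\bz_l,\qquad \bz_{l+1}=\binom{\sigma(\bh_l)/\sqrt m}{1},\qquad u_\theta=\frac{\rho}{\sqrt m}\,\ba\cdot\sigma(\bh_H).
\]
The entries of $\theta=(W_1,\dots,W_H)$ are initialized as independent standard Gaussians. As in \cite{Xu}, the output weights are independent uniform signs and are not trained. The residual is $r_\theta=\cL u_\theta-f$, and the loss is $L(\theta)=\frac12\|r_\theta\|^2$.

Let $\bar W_l$ be $W_l$ without its last column. Backpropagation reads
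\[
\bb_H=\ba,\qquad \bg_l=m^{-1/2}\sigma'(\bh_l)\odot\bb_l,\qquad \bb_l=\bar W_{l+1}^T\bg_{l+1},
\]
where $\odot$ is the entrywise product. The Jacobian of the residual maps $V=(V_1,\dots,V_H)$ to
\begin{equation}\label{eq:J}
JV=\sum_{l=1}^H\cL\big(\rho\,\bg_l^TV_l\bz_l\big).
\end{equation}
Put $\cL_\alpha=\sum_{\beta\ge\alpha}\binom\beta\alpha c_\beta\partial^{\beta-\alpha}$. Then $\cL_0=\cL$, and the Leibniz rule is
\begin{equation}\label{eq:leib}
\cL(vz)=\sum_{|\alpha|\le q}\cL_\alpha v\;\partial^\alpha z .
\end{equation}
Hence the derivative of the residual with respect to $\partial^\alpha\bh_l$ is $\cL_\alpha(\rho\bg_l)$. The forward and backward Kronecker factors for general PDEs in \cite[Section 3.3]{DMZ} are therefore
\begin{equation}\label{eq:AB}
A_l=\sum_{|\alpha|\le q}\int\partial^\alpha\bz_l\,(\partial^\alpha\bz_l)^Td\nu,\qquad
B_l=\sum_{|\alpha|\le q}\int\cL_\alpha(\rho\bg_l)\,\cL_\alpha(\rho\bg_l)^Td\nu ,
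\end{equation}
up to a scalar normalization that can be absorbed in the hyperparameters. With learning rate $\eta>0$ and dampings $\lambda,\mu\in(0,1]$, K-FAC is the iteration
\begin{equation}\label{eq:kfac}
W_l(k+1)=W_l(k)-\eta\,(\hat B_l+\lambda)^{-1}\,\nabla_{W_l}\hat L\;(\hat A_l+\mu)^{-1}.
\end{equation}
A hat means that the quantity is evaluated at $\theta(k)$, with $\nu$ replaced by the empirical measure of the $k$-th batch. Each batch consists of $n$ independent samples from $\nu$, independent of the initialization. The batches may be fresh or all equal. We write $u(k)$ and $r(k)$ for the network and the residual after $k$ steps.

The population K-FAC matrix and the preconditioned Gram operator are
\[
(MV)_l=(B_l+\lambda)V_l(A_l+\mu),\qquad P(\theta)=JM^{-1}J^*:L^2(\nu)\to L^2(\nu).
\]
A linearized step multiplies the residual by $I-\eta P(\theta)$.

\section{The Critical Dimension of K-FAC for Deep PINNs}

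The matrices \eqref{eq:AB} are the Gram matrices of the components of $\bz_l$ and of $\rho\bg_l$ for the seminorms
\[
\|z\|_\cA^2=\sum_{|\alpha|\le q}\|\partial^\alpha z\|^2,\qquad \|v\|_\cB^2=\sum_{|\alpha|\le q}\|\cL_\alpha v\|^2 .
\]
Let $\cA$ and $\cB$ be the Hilbert completions of $C^\infty$ and $\rho C^\infty$, modulo null vectors. Then $\cL:\cB\to L^2(\nu)$ is bounded. Well-posedness takes the following form.

\begin{assumption}\label{as:pde}
There is $\gamma\ge1$ such that $\|v\|_\cB^2\le\gamma\|\cL v\|^2$ for all $v\in\cB$, and $f=\cL u^\star$ for some $u^\star\in\cB$.
\end{assumption}

For a finite sum $F=\sum_iv_i\otimes z_i$ with $v_i\in\rho C^\infty$ and $z_i\in C^\infty$, define
\[
TF=\cL\Big(\sum_iv_iz_i\Big),\qquad \Lambda=\sup_{F\neq0}\frac{\|TF\|^2}{\|F\|_{\cB\otimes\cA}^2}\in[0,\infty].
\]
Thus $T$ restricts $F(x,x')$ to the diagonal and applies $\cL$. Let $T_1$ be the restriction of $T$ to affine functions $z_i$, and let $\Lambda_1$ be the corresponding supremum. It is always finite, by Lemma \ref{lem:T}. For $H\ge2$ we put $\Lambda_H=\Lambda$.

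\begin{theorem}\label{thm:all}
For every smooth activation, width, value of the weights and choice of dampings,
\[
\|P(\theta)\|\le H\Lambda_H .
\]
Let $G_l\bc=\cL(\rho\,\bc\cdot\bg_l)$ be the Jacobian with respect to the biases of layer $l$. Under Assumption \ref{as:pde}, also
\[
P(\theta)\succeq\frac1{2\gamma}\sum_{l=1}^HG_l(G_l^*G_l+\lambda)^{-1}G_l^* .
\]
\end{theorem}

Each term of the last sum is the operator of an exact damped NGD step on the biases of one layer. Neither bound needs over-parameterization. The upper bound is informative only if $\Lambda_H$ is finite, which the next theorem decides.

\begin{theorem}\label{thm:dim}
The model problems satisfy Assumption \ref{as:pde} for all $d$ and all $f\in L^2(\nu)$. For each of them, the following are equivalent.
\begin{enumerate}
\item $\Lambda<\infty$.
\item $\|v\|_{L^\infty(D)}\lesssim\|\cL v\|$ for all $v\in\rho C^\infty$.
\item $d<2q$ in case \textup{(E)}, and $d=1$ in cases \textup{(P)} and \textup{(W)}.
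\end{enumerate}
\end{theorem}

\begin{remark}
Condition (2) says that the Green function is square integrable in its second variable, uniformly in the first. The same thresholds decide whether the Poisson, heat and wave equations driven by white noise have function-valued solutions; see \cite{Dal} for the last two. For constant coefficients, $\|\cdot\|_\cB$ is equivalent to the norm associated with H\"ormander's weight \cite{Hor}, which the backward factor thus computes automatically. In regression, where $q=0$, the analogue of $\Lambda$ is infinite in every dimension, because $L^2$ is not an algebra. A finite $\Lambda$ is therefore a consequence of the derivatives in the loss.
\end{remark}

\section{Convergence of K-FAC for Deep PINNs}

Throughout this section we make the following assumption. It holds for the hyperbolic tangent, logistic, softplus, swish and sine functions.

\begin{assumption}\label{as:act}
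The activation $\sigma$ is smooth and is not a polynomial, and each derivative $\sigma^{(k)}$, $k\ge1$, is bounded.
\end{assumption}

Fix an open ball $U\supset\bar D$ and put $\cH=H^{q+N}(U)$. For a vector-valued function let $|\bm F|_s=\max_{|\alpha|\le s}\sup_U\|\partial^\alpha\bm F\|_2$, and define $|\bm F|_{s,\infty}$ in the same way with the $\ell^\infty$ norm. We identify a smooth kernel $\Xi$ with the operator $\phi\mapsto\ip{\Xi(x,\cdot),\phi}_\cH$ on $\cH$.

Let $\Sigma_1(x,x')=1+x\cdot x'$. Recursively, let $\mathsf h_l$ be independent centered Gaussian processes with covariances $\Sigma_l$, and put
\[
\Xi_l^\varphi(x,x')=\mathbb E\,\varphi(\mathsf h_l(x))\varphi(\mathsf h_l(x')),\qquad \Sigma_{l+1}=1+\Xi_l^\sigma,\qquad \Gamma_l=\prod_{i=l}^H\Xi_i^{\sigma'},
\]
where the product is pointwise. By induction these kernels are smooth, and the processes have smooth versions.

\begin{lemma}\label{lem:init}
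For each $s$ there is $c>0$ such that, for all large $m$, the following hold with probability at least $1-1/m$.
\begin{enumerate}
\item At initialization, the kernels $\bz_l(x)\cdot\bz_l(x')$, $l\le H+1$, and $\bg_l(x)\cdot\bg_l(x')$, $l\le H$, are within $m^{-1/3}$ of $\Sigma_l$ and $\Gamma_l$ in $C^s(U\times U)$.
\item If $\|\theta-\theta(0)\|_F\le m^c$, then each $\bz_l$ and $\bg_l$ is within $m^{-1/3}$ of its initial value in the norm $|\cdot|_q$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:pos}
For $1\le l\le H$, the operators $\Xi_l^\sigma$, $\Sigma_{l+1}$ and $\Gamma_l$ are injective on $\cH$.
\end{lemma}

These operators are compact, so they have no spectral gap. We only need their injectivity.

\begin{lemma}\label{lem:dyn}
There is a deterministic compact operator $P_{\lambda,\mu}\succeq0$, independent of $f$, such that $\|P(\theta(0))-P_{\lambda,\mu}\|\to0$ in probability as $m\to\infty$. Given $\eta>0$, $K\ge1$ and $\varepsilon,\delta\in(0,1)$, for all large $m$ and $n$ we have, with probability at least $1-\delta$,
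\[
\max_{k\le K}\big\|r(k)-(I-\eta P_{\lambda,\mu})^kr(0)\big\|\le\varepsilon .
\]
If $\eta\|P_{\lambda,\mu}\|\le1$, it suffices that
\begin{equation}\label{eq:mn}
m,n\ge C\Big(\frac{(1+\eta)K}{\lambda\mu\varepsilon\delta}\Big)^C .
\end{equation}
\end{lemma}

Our first main result covers deep networks below the critical dimension, and networks with one hidden layer in every dimension.

\begin{theorem}\label{thm:sub}
Suppose that Assumption \ref{as:pde} holds, $\Lambda_H<\infty$ and $\eta\le1/(H\Lambda_H)$. For all $K\ge1$ and $\varepsilon,\delta\in(0,1)$ there is $\lambda_*>0$ with the following property. If $\lambda,\mu\le\lambda_*$ and \eqref{eq:mn} holds, then with probability at least $1-\delta$, for all $k\le K$,
\begin{equation}\label{eq:rate}
\gamma^{-1/2}\|u(k)-u^\star\|_\cB\le\|r(k)\|\le\Big(1-\frac{\eta H}{\gamma}\Big)^k\|r(0)\|+\varepsilon .
\end{equation}
On the same event, $\|r(k)-(I-\eta P_*)^kr(0)\|\le\varepsilon$, where
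\[
P_*=T_1T_1^*+(H-1)\,TT^*
\]
and the second term is absent if $H=1$.
\end{theorem}

\begin{remark}
With $\eta=1/(H\Lambda_H)$ the contraction factor is $1-1/(\gamma\Lambda_H)$, so $\gamma\Lambda_H\log(\|r(0)\|/\varepsilon)$ steps give a residual of at most $2\varepsilon$. In case (E), the error in \eqref{eq:rate} is equivalent to the $H^q(\Omega)$ error. The limit dynamics contain no trace of the activation. Compared with \cite[Theorem 4.7]{Xu}, the bound concerns the true solution, the depth is arbitrary, and only matrices of size at most $\max(m,N)+1$ are inverted. In the requirement on the width, the damping takes the place of $\lambda_0$, and the width need not grow with the number of samples.
\end{remark}

From the critical dimension on, the behavior is different.

\begin{theorem}\label{thm:super}
Let $H\ge2$ and $\Lambda=\infty$, and put $p=\|P_{\lambda,\mu}\|$. Let $f\in L^2(\nu)$ and $\delta\in(0,1)$.
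\begin{enumerate}
\item We have $p\to\infty$ as $(\lambda,\mu)\to(0,0)$.
\item If $\eta>2/p$, there is $c>0$ such that, for every $K$ and all large $m,n$, with probability at least $1-\delta$,
\[
\|r(k)\|\ge c\,(\eta p-1)^k\qquad\text{for all }k\le K .
\]
\item Consider \textup{(E)} with $2q\le d<4q$, or \textup{(P)} or \textup{(W)} with $2\le d\le4$. For all $K$ and $\varepsilon>0$ there is $\lambda_*>0$ such that, if $\lambda,\mu\le\lambda_*$ and $\eta\le2/p$, then for all large $m,n$, with probability at least $1-\delta$,
\[
\max_{k\le K}\|r(k)-r(0)\|\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (1) and (2), every fixed learning rate is unstable at small damping, for every right-hand side. By (3), lowering the learning rate to a stable value leaves no progress in any fixed number of steps. For the heat equation in two or three space dimensions, adding a second hidden layer therefore destroys the rate that Theorem \ref{thm:sub} gives for one.
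\end{remark}

The instability arises only when both factors are inverted almost exactly. Inverting the backward factor accurately is enough for the fast rate.

\begin{theorem}\label{thm:fix}
Let $\mu=1$, with $H$ and the dimension arbitrary. There is a constant $C_0$, independent of $f$, with the following property. For $\eta\le1/C_0$, $K\ge1$ and $\varepsilon,\delta\in(0,1)$, there is $\lambda_*>0$ such that, if $\lambda\le\lambda_*$ and \eqref{eq:mn} holds, then with probability at least $1-\delta$, for $1\le k\le K$:
\begin{enumerate}
\item under Assumption \ref{as:pde},
\[
\gamma^{-1/2}\|u(k)-u^\star\|_\cB\le\|r(k)\|\le\Big(1-\frac{\eta H}{2\gamma}\Big)^k\|r(0)\|+\varepsilon ;
\]
\item assuming only that $f=\cL u^\star$ with $u^\star\in\cB$,
\[
\|r(k)\|\le\frac{\|u(0)-u^\star\|_\cB}{\sqrt{\eta Hk}}+\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:pen}
Part (2) covers the penalized loss for the heat equation in \cite{Xu}. Take $\rho=1$, and let $\nu$ give mass $1/2$ to $D$ and mass $1/2$ to its parabolic boundary. On the boundary, let $\cL$ be the identity and let $f$ be the prescribed data. Boundary samples then enter \eqref{eq:AB} like all others. Any solution that is $C^2$ in a neighborhood of $\bar D$ belongs to $\cB$, and the loss decays like $1/k$ with a constant that does not involve $\lambda_0$.
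\end{remark}

\section{Limitations}
The threshold $\lambda_*$ depends on the accuracy, the data, the activation and the depth, and we do not estimate it. Our results therefore bound the number of iterations, not the total cost. Section 4 concerns linear equations and wide networks. In particular, Theorem \ref{thm:super} does not describe a network of fixed width after the instability has carried it far from initialization. Stalling is proved only in the stated range of dimensions. The linear rates require Assumption \ref{as:pde}, which we verify for exactly imposed boundary conditions.

We analyze the general factorization of \cite{DMZ}. Their condensed factorization for the Laplacian, separate boundary factors, momentum and line search are not covered. No experiments are reported.

\section{Conclusion and Discussion}
For the model problems, K-FAC on deep PINNs admits a learning rate independent of the damping exactly when the Green function is square integrable. It then approaches the solution at a linear rate set by the PDE. Otherwise, a linear rate is recovered by damping the forward factor more strongly than the backward one. Since Theorem \ref{thm:all} holds at all weights, it may also be useful when the features change during training. Explicit bounds on $\lambda_*$ and nonlinear equations remain to be studied.

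\begin{thebibliography}{99}
\bibitem{Dal} R. C. Dalang, Extending the martingale measure stochastic integral with applications to spatially homogeneous s.p.d.e.'s, \emph{Electron. J. Probab.} 4 (1999).
\bibitem{DMZ} F. Dangel, J. M\"uller and M. Zeinhofer, Kronecker-factored approximate curvature for physics-informed neural networks, \emph{NeurIPS}, 2024.
\bibitem{DR} T. De Ryck, F. Bonnet, S. Mishra and E. de B\'ezenac, An operator preconditioning perspective on training in physics-informed machine learning, \emph{ICLR}, 2024.
\bibitem{Du} S. Du, J. Lee, H. Li, L. Wang and X. Zhai, Gradient descent finds global minima of deep neural networks, \emph{ICML}, 2019.
\bibitem{Ev} L. C. Evans, \emph{Partial Differential Equations}, 2nd ed., AMS, 2010.
\bibitem{Gao} Y. Gao, On the global convergence of stochastic Adam for physics-informed neural networks, arXiv:2611.11905.
\bibitem{GGN} Y. Gao, Y. Gu and M. Ng, Gradient descent finds the global optima of two-layer physics-informed neural networks, \emph{ICML}, 2023.
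\bibitem{GGS} F. Gazzola, H.-C. Grunau and G. Sweers, \emph{Polyharmonic Boundary Value Problems}, Springer, 2010.
\bibitem{Hor} L. H\"ormander, On the theory of general partial differential operators, \emph{Acta Math.} 94 (1955).
\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler, Neural tangent kernel: convergence and generalization in neural networks, \emph{NeurIPS}, 2018.
\bibitem{KO} R. Karakida and K. Osawa, Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks, \emph{NeurIPS}, 2020.
\bibitem{LLPS} M. Leshno, V. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, \emph{Neural Networks} 6 (1993).
\bibitem{LZB} C. Liu, L. Zhu and M. Belkin, On the linearity of large non-linear models: when and why the tangent kernel is constant, \emph{NeurIPS}, 2020.
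\bibitem{MG} J. Martens and R. Grosse, Optimizing neural networks with Kronecker-factored approximate curvature, \emph{ICML}, 2015.
\bibitem{MZ} J. M\"uller and M. Zeinhofer, Achieving high accuracy with PINNs via energy natural gradient descent, \emph{ICML}, 2023.
\bibitem{PKH} Y. Park, J. Kim and J. Hong, Coupling-robust accuracy in multiphysics physics informed neural networks via Kronecker-preconditioned optimization, arXiv:2605.23391.
\bibitem{RPK} M. Raissi, P. Perdikaris and G. E. Karniadakis, Physics-informed neural networks, \emph{J. Comput. Phys.} 378 (2019).
\bibitem{RSS} K. Riedl, J. Sirignano and K. Spiliopoulos, Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit, arXiv:2611.34452.
\bibitem{SSC} J. Sirignano, K. Spiliopoulos and S. Cohen, Global convergence of DGM and PINN algorithms for solving nonlinear PDEs, arXiv:2607.24726.
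\bibitem{Xu} X. Xu, T. Du, W. Kong, B. Shan, Y. Li and Z. Huang, Convergence analysis of natural gradient descent for over-parameterized physics-informed neural networks, arXiv:2408.00573.
\bibitem{Yang} G. Yang, Tensor programs II: neural tangent kernel for any architecture, arXiv:2006.14548.
\bibitem{ZMG} G. Zhang, J. Martens and R. Grosse, Fast convergence of natural gradient descent for over-parameterized neural networks, \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Proof of Section 3}

\subsection{Proof of Theorem \ref{thm:all}}
\begin{proof}
Given $V$, let $F_l=\sum_{i,j}(V_l)_{ij}\,\rho g_{l,i}\otimes z_{l,j}$. By \eqref{eq:J} and \eqref{eq:AB},
\begin{equation}\label{eq:tensor}
JV=\sum_lTF_l,\qquad \sum_l\|F_l\|_{\cB\otimes\cA}^2=\sum_l\tr(V_l^TB_lV_lA_l)\le\ip{V,MV}.
\end{equation}
The components of $\bz_1$ are affine. Hence $\|JV\|^2\le H\Lambda_H\ip{V,MV}$, which is the upper bound.

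The contribution of layer $l$ to $\ip{r,P(\theta)r}$ is the supremum of $\ip{r,JV}^2/\ip{V,MV}$ over $V$ supported in that layer. Take $V_l=\bc\,\bm e^T$, where $\bm e$ is the last coordinate vector. Since $\bm e\cdot\bz_l=1$ and $\|1\|_\cA=1$, we have $JV=G_l\bc$ and
\[
\ip{V,MV}=(1+\mu)\big(\|\rho\,\bc\cdot\bg_l\|_\cB^2+\lambda|\bc|^2\big)\le2\gamma\,\bc^T(G_l^*G_l+\lambda)\bc .
\]
Taking the supremum over $\bc$ and summing over $l$ gives the lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}
\begin{proof}
We use two classical facts; see \cite[Chapter 2]{GGS} and \cite[Chapter 7]{Ev}. First, smooth functions with zero Dirichlet and initial data satisfy
\begin{equation}\label{eq:energy}
\|\cL v\|\gtrsim
\begin{cases}
\|v\|_{H^q(\Omega)}&\text{in case (E)},\\
\|\partial_tv\|+\|v\|_{L^2(0,1;H^2(\Omega))}&\text{in case (P)},\\
\|v\|_{H^1(D)}&\text{in case (W)}.
\end{cases}
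\end{equation}
Second, for $f\in C_c^\infty(D)$ the solution with zero data is smooth on $\bar D$. It then lies in $\rho C^\infty$ by Taylor's formula at the boundary.

In cases (P) and (W), the operators $\cL_\alpha$ with $\alpha\ne0$ have order at most one. So \eqref{eq:energy} gives $\|v\|_\cB\lesssim\|\cL v\|$ in all three cases. The range $\cL\cB$ is thus closed, and it contains $C_c^\infty(D)$. This proves Assumption \ref{as:pde}.

\emph{(1) implies (2).} The bound on $T$ extends to complex functions. Choose a real vector $\xi_0$ at which the principal symbol of $\cL$ is nonzero. Apply the bound to $v\otimes\chi e^{iR\xi_0\cdot x}$ with $\chi\in C^\infty$, divide by $R^q$, and let $R\to\infty$. This gives $\|v\chi\|\lesssim\|v\|_\cB\|\chi\|$. As $\chi$ is arbitrary, $\|v\|_{L^\infty}\lesssim\|v\|_\cB\lesssim\|\cL v\|$.

\emph{(2) implies (3).} Let $\mathfrak p$ be the symbol of $\cL$, and put $\tilde{\mathfrak p}^2=\sum_\alpha|\partial^\alpha\mathfrak p|^2$. The symbol of $\cL_\alpha$ is a constant multiple of $\partial^\alpha\mathfrak p$. Fix $x_0\in D$ and $\chi\in C_c^\infty(D)$ with $\chi(x_0)=1$. For every Schwartz function $w$,
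\[
\cL_\alpha(\chi w)=\sum_\beta\binom{\alpha+\beta}{\alpha}\cL_{\alpha+\beta}w\;\partial^\beta\chi .
\]
Therefore $|w(x_0)|\lesssim\|\chi w\|_\cB\lesssim\|\tilde{\mathfrak p}\hat w\|_{L^2(\R^N)}$. By Fourier inversion and duality, $\int\tilde{\mathfrak p}^{-2}<\infty$.

In case (E), $\tilde{\mathfrak p}\lesssim\ip{\xi}^q$, so $d<2q$. In the other cases, let $(\tau,\xi)$ be dual to $(t,y)$ and let $|\xi|\ge1$. For (P), $\tilde{\mathfrak p}^2\lesssim|\xi|^4$ when $|\tau|\le|\xi|^2$. For (W), $\tilde{\mathfrak p}^2\lesssim|\xi|^2$ when $|\tau-|\xi||\le1$. In both cases $\int_{|\xi|\ge1}|\xi|^{-2}d\xi<\infty$, so $d=1$.

\emph{(3) implies (1), case} (E). Both $\cA$ and $\cB$ embed in $H^q(\Omega)$. Apply a bounded extension operator to each factor of $F$. The Fourier transform of $x\mapsto F(x,x)$ is a constant times $\int\hat F(\zeta,\xi-\zeta)d\zeta$. By Cauchy--Schwarz,
\[
\|F(x,x)\|_{H^q}^2\lesssim\|F\|^2_{H^q\otimes H^q}\,\sup_\xi\int\frac{\ip{\xi}^{2q}}{\ip{\zeta}^{2q}\ip{\xi-\zeta}^{2q}}\,d\zeta .
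\]
The supremum is finite, because $\ip{\xi}^{2q}\lesssim\ip{\zeta}^{2q}+\ip{\xi-\zeta}^{2q}$ and $2q>d$.

\emph{Case} (P). Now $D$ is a rectangle, and $\cL(vz)=z\,\cL v+v\,\cL z-2v_yz_y$. We apply Lemma \ref{lem:split} to each term. For the first we use $|z|\lesssim\|z\|_{H^2(D)}$. For the second we use
\[
|v|^2\lesssim\sup_t\|v_y(t,\cdot)\|_{L^2(\Omega)}^2\lesssim\|v_t\|\,\|v_{yy}\|\lesssim\|v\|_\cB^2 .
\]
For the third we use
\[
|v_y(t,y)|^2\lesssim\|v(t,\cdot)\|_{H^2(\Omega)}^2,\qquad |z_y(t,y)|^2\lesssim\|z_y(\cdot,y)\|_{H^1(0,1)}^2 .
\]
The first bound depends only on $t$, and its integral is $\lesssim\|v\|_\cB^2$. The second depends only on $y$, and its integral is $\lesssim\|z\|_\cA^2$.

\emph{Case} (W). In the coordinates $\xi=t+y$, $\zeta=t-y$ we have $\cL=4\partial_\xi\partial_\zeta$ and
\[
\cL(vz)=z\,\cL v+v\,\cL z+4v_\xi z_\zeta+4v_\zeta z_\xi .
\]
Extend $v$ and $\cL v$ to the strip $(0,1)\times\R$ by odd reflections in $y$. The extension of $v$ is $C^1$ and piecewise smooth, with zero initial data. D'Alembert's formula gives $|v|\lesssim\|\cL v\|$, so the first two terms are treated as before. Integration along a characteristic gives
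\[
|v_\xi(\xi,\zeta)|^2\lesssim\int|\cL v(\xi,\zeta')|^2d\zeta',
\]
where the integral is over the part of the line inside the strip. After a bounded extension of $z$ to $H^2(\R^2)$,
\[
|z_\zeta(\xi,\zeta)|^2\lesssim\int_\R\big(|z_\zeta|^2+|z_{\xi\zeta}|^2\big)(\xi',\zeta)\,d\xi' .
\]
The first bound depends only on $\xi$, which ranges over a bounded interval, and the second only on $\zeta$. So Lemma \ref{lem:split} applies to $v_\xi z_\zeta$, and by symmetry to $v_\zeta z_\xi$.
\end{proof}

\section{Proof of Section 4}

\subsection{Proof of Lemma \ref{lem:init}}
We adapt standard arguments for wide networks \cite{Du,LZB}, and Gaussian conditioning as used in \cite{Yang}, so as to control derivatives in $x$. Write $X\prec Y$ if for all $\kappa,\kappa'>0$ we have $\mathbb P(X>m^\kappa Y)\le m^{-\kappa'}$ for large $m$, uniformly in any neuron index or point involved. This relation is preserved by products and by maxima over polynomially many terms.

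\begin{proof}
\emph{Step 1: bounds at initialization.} We have $\|W_l\|\prec\sqrt m$. We claim that for all $s$,
\begin{equation}\label{eq:apriori}
|\bz_l|_s+|\bh_l|_{s,\infty}+|\bb_l|_{s,\infty}+|\bg_l|_s\prec1 .
\end{equation}
The rows of $W_l$ are independent of $\bz_l$. So Lemma \ref{lem:series} passes the bounds from $\bz_l$ to $\bh_l$, and the chain rule passes them on to $\bz_{l+1}$. Next, $\bb_l(x)=O_l(x)^T\ba$, where $O_l$ is the product of the matrices $\operatorname{diag}(\sigma'(\bh_i))\bar W_i/\sqrt m$ for $i=H,\dots,l+1$. The matrix $O_l$ is independent of $\ba$, and it and all its derivatives have operator norm $\prec1$, uniformly on $U$. Lemma \ref{lem:series}, applied to its columns, bounds $\bb_l$. The bound on $\bg_l$ follows.

\emph{Step 2: stability.} Let $R\ge2$. Suppose that $|\bh_l|_{q,\infty}$, $|\bb_l|_{q,\infty}$ and $\|W_l\|/\sqrt m$ are at most $R$ at initialization, and that $\|\theta-\theta(0)\|_F\le R$. In this step, $\Delta$ denotes the change from $\theta(0)$ to $\theta$. We have $|\bm F\odot\bm G|_q\lesssim|\bm F|_{q,\infty}|\bm G|_q$. For $\varphi\in\{\sigma,\sigma'\}$, the identity $\Delta\varphi(\bh)=\Delta\bh\odot\int_0^1\varphi'(\bh+t\Delta\bh)dt$ then gives
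\[
|\Delta\varphi(\bh)|_q\lesssim(1+|\bh|_{q,\infty}+|\Delta\bh|_q)^q\,|\Delta\bh|_q .
\]
Since $\Delta\bh_l=\Delta W_l(\bz_l+\Delta\bz_l)+W_l\Delta\bz_l$ and $\Delta\bz_1=0$, induction yields $|\Delta\bh_l|_q\le R^C$ and $|\Delta\bz_l|_q\le R^C/\sqrt m$. Moreover $\Delta\bb_H=0$ and
\begin{align*}
\sqrt m\,\Delta\bg_l&=\Delta\sigma'(\bh_l)\odot\bb_l+\sigma'(\bh_l+\Delta\bh_l)\odot\Delta\bb_l,\\
\Delta\bb_l&=\Delta\bar W_{l+1}^T(\bg_{l+1}+\Delta\bg_{l+1})+\bar W_{l+1}^T\Delta\bg_{l+1}.
\end{align*}
Downward induction yields $|\Delta\bb_l|_q\le R^C$ and $|\Delta\bg_l|_q\le R^C/\sqrt m$. Taking $R=m^c$ with $c$ small proves (2).

\emph{Step 3: the kernels at fixed points $x,x'$.} Given $\bz_l$, the pairs $(h_{l,i}(x),h_{l,i}(x'))$ are independent and Gaussian. For $\varphi\in\{\sigma,\sigma'\}$, moment bounds show that the average of $\varphi(h_{l,i}(x))\varphi(h_{l,i}(x'))$ differs from its conditional mean by $\prec m^{-1/2}$. By the Gaussian interpolation formula, this mean is a locally Lipschitz function of the $2\times2$ covariance matrix, including at singular matrices. Induction on $l$ gives
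\begin{equation}\label{eq:fwd}
\Big|\frac1m\sum_i\varphi(h_{l,i}(x))\varphi(h_{l,i}(x'))-\Xi_l^\varphi(x,x')\Big|\prec m^{-1/2}.
\end{equation}
This treats all $\bz_l$. It also treats $\bg_H$, because $a_i^2=1$.

For $l<H$, let $\Pi$ be the orthogonal projection onto the span of $\sigma(\bh_l(x))$ and $\sigma(\bh_l(x'))$. Put $W'=\bar W_{l+1}(I-\Pi)+W''\Pi$, where $W''$ is an independent copy of $\bar W_{l+1}$. The vectors $\bg_{l+1}(x)$ and $\bg_{l+1}(x')$ depend on $\bar W_{l+1}$ only through $\bar W_{l+1}\Pi$. So $W'$ is a standard Gaussian matrix independent of the triple formed by these vectors and $\bh_l$. Also
\[
\bb_l(x)-W'^T\bg_{l+1}(x)=\Pi O_l(x)^T\ba-\Pi W''^T\bg_{l+1}(x).
\]
This vector has Euclidean norm $\prec1$, because $\Pi$ has rank at most two, $\ba$ is independent of $\Pi O_l(x)^T$, and $W''$ is independent of the network. The same holds at $x'$. In
\[
\bg_l(x)\cdot\bg_l(x')=\frac1m\sum_i\sigma'(h_{l,i}(x))\sigma'(h_{l,i}(x'))\,b_{l,i}(x)b_{l,i}(x')
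\]
we may thus replace $\bb_l$ by $W'^T\bg_{l+1}$, at a cost $\prec m^{-1/2}$. The new summands are conditionally independent. Up to another error $\prec m^{-1/2}$, their average is $\bg_{l+1}(x)\cdot\bg_{l+1}(x')$ times the average in \eqref{eq:fwd} with $\varphi=\sigma'$. Downward induction gives $|\bg_l(x)\cdot\bg_l(x')-\Gamma_l(x,x')|\prec m^{-1/2}$.

\emph{Step 4: derivatives.} Let $e$ be the difference between one of the kernels and its limit. By \eqref{eq:apriori}, $\|e\|_{C^s}\prec1$ for every $s$. Step 3 on a net of spacing $1/m$ then gives $\|e\|_{C^0}\prec m^{-1/2}$. By interpolation, $\|e\|_{C^s}\lesssim\|e\|_{C^0}^{3/4}\|e\|_{C^{4s}}^{1/4}\prec m^{-3/8}$, which proves (1).
\end{proof}

\subsection{Proof of Lemma \ref{lem:pos}}
\begin{proof}
The support of the law of $\mathsf h_l$ in $\cH$ is the closure of the range of $\Sigma_l$. Suppose that it contains the affine functions, as it does for $l=1$. If $\Xi_l^\sigma\phi=0$, then $\ip{\sigma(\mathsf h_l),\phi}_\cH=0$ almost surely. Products, and compositions with smooth functions, are continuous on $\cH$. Hence $\ip{\sigma(w\cdot x+b),\phi}_\cH=0$ for all $w,b$. As in \cite{LLPS}, differentiating in $w$ at $w=0$ gives $\sigma^{(|\alpha|)}(b)\ip{x^\alpha,\phi}_\cH=0$. No derivative of $\sigma$ vanishes identically, and polynomials are dense in $\cH$. So $\phi=0$. Thus $\Xi_l^\sigma$ is injective, and so is $\Sigma_{l+1}\succeq\Xi_l^\sigma$. The induction continues.

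If $\Gamma_l\phi=0$, then $\ip{\prod_{i\ge l}\sigma'(\mathsf h_i),\phi}_\cH=0$ almost surely. By independence, this holds on the product of the supports. Take $\mathsf h_l=w\cdot x+b$, and let the other $\mathsf h_i$ be a constant at which $\sigma'\ne0$. The same argument gives $\phi=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dyn}}
\begin{proof}
We work on the event of Lemma \ref{lem:init} with $s=2(q+N+1)$. Differentiating the kernels and setting $x'=x$ shows that, at initialization,
\begin{equation}\label{eq:bounded}
|\bz_l|_{q+N+1}+|\bg_l|_{q+N+1}\le C .
\end{equation}

\emph{Step 1: the limit operator.} The maps $\iota_A:\cH\to\cA$, $z\mapsto z$, and $\iota_B:\cH\to\cB$, $v\mapsto\rho v$, are bounded and have dense range. Let $T_\cH:\cB\otimes\cH\to L^2(\nu)$ be the bounded extension of $T$ from Lemma \ref{lem:T}. Define maps into $\cH$ by $Y_l\bc=\bc\cdot\bg_l$ and $Z_l\bc=\bc\cdot\bz_l$. The Jacobian of layer $l$ is $T_\cH(\iota_BY_l\otimes Z_l)$, so
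\begin{equation}\label{eq:P}
P(\theta(0))=\sum_lT_\cH\,(Q_l\otimes E_l)\,T_\cH^*,
\end{equation}
where $Q_l=\iota_BY_l(B_l+\lambda)^{-1}Y_l^*\iota_B^*$ and $E_l=Z_l(A_l+\mu)^{-1}Z_l^*$. Put $\Gamma=Y_lY_l^*$, $\Sigma=Z_lZ_l^*$, $\Phi=\iota_B\Gamma\iota_B^*$ and $\Psi=\iota_A\Sigma\iota_A^*$. Since $B_l=(\iota_BY_l)^*\iota_BY_l$ and $A_l=(\iota_AZ_l)^*\iota_AZ_l$, the Woodbury identity gives
\begin{equation}\label{eq:QE}
Q_l=\Phi(\Phi+\lambda)^{-1},\qquad E_l=\mu^{-1}\big(\Sigma-\Sigma\iota_A^*(\Psi+\mu)^{-1}\iota_A\Sigma\big).
\end{equation}
The operators $\Gamma$ and $\Sigma$ have the kernels in Lemma \ref{lem:init}(1). Define $P_{\lambda,\mu}$ by \eqref{eq:P} and \eqref{eq:QE} with $\Gamma_l$ and $\Sigma_l$ in their place. The resolvent identity gives
\begin{equation}\label{eq:Pconv}
\|P(\theta(0))-P_{\lambda,\mu}\|\le C(\lambda\mu)^{-C}m^{-1/3}.
\end{equation}
In particular, $P_{\lambda,\mu}$ is a norm limit of nonnegative operators of finite rank.

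\emph{Step 2: one iteration.} Let $J$, $M$ and $P$ be evaluated at $\theta(0)$. Put $\psi_\theta(x)=\nabla_\theta r_\theta(x)$, $\psi=\psi_{\theta(0)}$ and $V=\theta-\theta(0)$. For $\|V\|_F\le m^c$, Lemma \ref{lem:init}(2) and \eqref{eq:bounded} give, uniformly in $x$,
\begin{equation}\label{eq:lin}
\|\psi\|_F\le C,\qquad\|\psi_\theta-\psi\|_F\le Cm^{-1/3},\qquad|r_\theta-r(0)-JV|\le Cm^{-1/3}\|V\|_F .
\end{equation}
The integrands in \eqref{eq:AB} are likewise bounded, and they change by at most $Cm^{-1/3}$ in Frobenius norm.

Let $\zeta=m^{-1/3}+\sqrt{K/(n\delta)}$, and assume $\zeta\le1$. By Lemma \ref{lem:r0}, we may assume $\|r(0)\|\le C\delta^{-1/2}$. Condition on the initialization, and apply Chebyshev's inequality for Hilbert space valued variables to each of the $K$ batches. With probability at least $1-\delta/2$, the batch averages of $\psi\otimes\psi$ and of the initial integrands in \eqref{eq:AB} are within $C\zeta$ of their means. On the same event, those of $r(0)\psi$ and $|r(0)|$ are within $C\zeta\|r(0)\|$ of their means. Therefore, for every batch and all $\|V\|_F\le m^c$,
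\[
\|\hat M-M\|\le C\zeta,\qquad\|\nabla\hat L-J^*(r(0)+JV)\|_F\le C\zeta\,(\|r(0)\|+\|V\|_F).
\]
Both $M$ and $\hat M$ are at least $\lambda\mu I$. So, as long as $\|V(k)\|_F\le m^c$, the iteration \eqref{eq:kfac} reads
\begin{align*}
V(k+1)&=S\,V(k)-\eta M^{-1}J^*r(0)+e_k,\qquad S=I-\eta M^{-1}J^*J,\\
\|e_k\|_F&\le C\eta(\lambda\mu)^{-2}\zeta\,\big(\|r(0)\|+\|V(k)\|_F\big).
\end{align*}

\emph{Step 3: accumulation of errors.} Let $\bar V(k)$ solve the same recursion with $e_k=0$ and $\bar V(0)=0$. Then $r(0)+J\bar V(k)=(I-\eta P)^kr(0)$. Put
\[
\beta=\max\{1,\ \eta\|P\|-1,\ \eta\|P_{\lambda,\mu}\|-1\},\qquad\Theta=\frac{C(1+\eta)K}{\lambda\mu\delta}.
\]
The matrix $S$ is self-adjoint for the inner product $\ip{\cdot,M\cdot}$, with norm at most $\beta$. Since $\lambda\mu I\preceq M\preceq CI$, we get $\|S^k\|\le\Theta\beta^k$, and hence $\|\bar V(k)\|_F\le\Theta^C\beta^K$. From $V(k)-\bar V(k)=\sum_{i<k}S^{k-1-i}e_i$, induction on $k\le K$ gives
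\[
\|V(k)-\bar V(k)\|_F\le\Theta^C\beta^{2K}\zeta,
\]
provided that this bound is at most $1$ and $\Theta^C\beta^K+1\le m^c$. By \eqref{eq:lin}, \eqref{eq:Pconv} and a telescoping sum,
\[
\|r(k)-(I-\eta P_{\lambda,\mu})^kr(0)\|\le\Theta^C\beta^{2K}\zeta .
\]
This tends to zero as $m,n\to\infty$. If $\eta\|P_{\lambda,\mu}\|\le1$ and \eqref{eq:mn} holds, then \eqref{eq:Pconv} gives $\beta=1$, and all requirements are met.
\end{proof}

From now on, $Q_l$, $E_l$, $\Phi$ and $\Psi$ denote the limit operators. By Lemma \ref{lem:pos}, and because $\iota_B^*$ is injective, $\Phi$ is injective. The spectral theorem gives
\begin{equation}\label{eq:Qlim}
0\preceq Q_l\preceq I,\qquad Q_l\to I\ \text{ strongly as }\lambda\to0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:sub}}
\begin{proof}
By Theorem \ref{thm:all} and \eqref{eq:Pconv}, $\|P_{\lambda,\mu}\|\le H\Lambda_H\le1/\eta$.

Let $l\ge2$. Then $T$ is bounded, and $T_\cH=T(I\otimes\iota_A)$. By \eqref{eq:QE}, $\iota_AE_l\iota_A^*=\Psi(\Psi+\mu)^{-1}$. This contraction tends strongly to $I$ as $\mu\to0$, because $\Psi$ is injective. With \eqref{eq:Qlim}, the $l$-th term of $P_{\lambda,\mu}$ tends strongly to $TT^*$. For $l=1$, the components of $\bz_1$ form a basis of the affine functions, with invertible Gram matrix $A_1$. So the first term tends strongly to $T_1T_1^*$.

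Thus $(I-\eta P_{\lambda,\mu})^k\to(I-\eta P_*)^k$ strongly. These operators are contractions, so the convergence is uniform on the compact set of Lemma \ref{lem:r0}, taken with $\delta/2$. Choose $\lambda_*$ so that the difference on this set is at most $\varepsilon/2$ for $k\le K$. Lemma \ref{lem:dyn} then proves the last assertion of the theorem.

It remains to locate the spectrum of $P_*$. The map $v\mapsto v\otimes1$ is an isometry, and $T(v\otimes1)=T_1(v\otimes1)=\cL v$. Hence
\[
H\cL\cL^*\preceq P_*\preceq H\Lambda_HI .
\]
By Assumption \ref{as:pde}, the subspace $\cL\cB$ is closed and contains $r(0)$. It also contains the range of $P_*$, since $vz\in\rho C^\infty$ whenever $v\in\rho C^\infty$ and $z\in C^\infty$. For $r=\cL v$,
\[
\|r\|^2=\ip{v,\cL^*r}_\cB\le\sqrt\gamma\,\|r\|\,\|\cL^*r\|_\cB .
\]
So the spectrum of $P_*$ on $\cL\cB$ lies in $[H/\gamma,1/\eta]$. This gives the second inequality in \eqref{eq:rate}. The first is Assumption \ref{as:pde} applied to $u(k)-u^\star$.
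\end{proof}

\subsection{Proof of Theorem \ref{thm:super}}
\begin{proof}
(1) Fix a finite sum $F=\sum_i\rho\,\Gamma_2\phi_i\otimes\Sigma_2\chi_i$ with $\phi_i,\chi_i\in\cH$. At width $m$, take $V_2=\sum_i(Y_2^*\phi_i)(Z_2^*\chi_i)^T$, and $V_l=0$ for $l\neq2$. By Lemma \ref{lem:init}, the tensor $F_2$ in \eqref{eq:tensor} converges to $F$ in $\cB\otimes\cH$, while $\|V\|_F$, $\|A_2\|$ and $\|B_2\|$ stay bounded. So
\[
\ip{V,MV}\le\|F_2\|_{\cB\otimes\cA}^2+C_F(\lambda+\mu).
\]
Letting $m\to\infty$ in $\|P(\theta(0))\|\ge\|JV\|^2/\ip{V,MV}$ gives
\[
p\ge\frac{\|T_\cH F\|^2}{\|F\|_{\cB\otimes\cA}^2+C_F(\lambda+\mu)} .
\]
By Lemma \ref{lem:pos}, the ranges of $\Gamma_2$ and $\Sigma_2$ are dense in $\cH$. Such $F$ are therefore dense in $\cB\otimes\cH$, where both norms in the quotient are continuous. Hence $\liminf p\ge\Lambda=\infty$.

(2) Let $e$ be a unit eigenvector of $P_{\lambda,\mu}$ with eigenvalue $p$. It lies in the range of $T_\cH$, and so in the closure of $\cL(\rho C^\infty)$. The functional $w\mapsto\ip{\cL(\rho w),e}$ on $\cH$ is therefore represented by some $\phi\ne0$. We have
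\[
\ip{r(0),e}=\sum_ia_it_i-\ip{f,e},\qquad t_i=m^{-1/2}\ip{\sigma(h_{H,i}),\phi}_\cH .
\]
The $t_i$ are independent of $\ba$. By \eqref{eq:apriori}, $\max_i|t_i|\to0$ in probability. By Lemmas \ref{lem:init} and \ref{lem:pos}, $\sum_it_i^2\to\ip{\phi,\Xi_H^\sigma\phi}_\cH>0$ in probability. Lindeberg's theorem shows that $\ip{r(0),e}$ converges in law to a nondegenerate Gaussian. So there is $c>0$ such that $|\ip{r(0),e}|\ge2c$ with probability at least $1-\delta/2$, for large $m$. Lemma \ref{lem:dyn} with error $c$ now gives
\[
\|r(k)\|\ge2c(\eta p-1)^k-c\ge c(\eta p-1)^k .
\]

(3) By \eqref{eq:energy}, $\cB$ embeds in $H^s(D)$, with $s=q$ in case (E) and $s=1$ otherwise. In the stated range, $N<2(s+q)$. Let $r\in C_c^\infty(D)$, and let $\chi\in C_c^\infty(D)$ be its image under the formal adjoint of $\cL$. Then $\ip{r,TF}=\int\chi(x)F(x,x)\,d\nu$. Extend both factors of $F$ to $\R^N$. The Fourier transform and Cauchy--Schwarz give
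\[
\ip{r,TF}^2\lesssim\|F\|_{\cB\otimes\cA}^2\iint|\hat\chi(\xi+\zeta)|^2\ip{\xi}^{-2s}\ip{\zeta}^{-2q}\,d\xi\,d\zeta .
\]
The integral is finite, since $\ip{\zeta}^{-2q}\lesssim\ip{\xi+\zeta}^{2q}\ip{\xi}^{-2q}$. By \eqref{eq:tensor},
\[
\ip{r,P(\theta)r}=\sup_V\frac{\ip{r,JV}^2}{\ip{V,MV}}\le C_r
\]
for all widths and dampings. The same bound holds for $P_{\lambda,\mu}$. Hence $\|p^{-1}P_{\lambda,\mu}r\|^2\le C_r/p$, which tends to zero by (1). The operators $p^{-1}P_{\lambda,\mu}$ have norm one and $C_c^\infty(D)$ is dense, so they tend to zero uniformly on compact sets. For $\eta\le2/p$ we have $\|I-\eta P_{\lambda,\mu}\|\le1$, and thus
\[
\|(I-\eta P_{\lambda,\mu})^kr(0)-r(0)\|\le2K\,\|p^{-1}P_{\lambda,\mu}\,r(0)\| .
\]
Lemmas \ref{lem:r0} and \ref{lem:dyn} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fix}}
\begin{proof}
For $\mu=1$, \eqref{eq:QE} gives $E_l\preceq\Sigma_l$. So $\|P_{\lambda,1}\|\le C_0:=\|T_\cH\|^2\sum_l\|\Sigma_l\|$. By \eqref{eq:Qlim}, $P_{\lambda,1}$ tends strongly to
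\[
P_\circ=\sum_lT_\cH(I\otimes E_l)T_\cH^* .
\]
As in the proof of Theorem \ref{thm:sub}, we obtain $\|r(k)-(I-\eta P_\circ)^kr(0)\|\le\varepsilon$ for $k\le K$.

Let $\bm e$ be the last coordinate vector. Since $\bm e^T(A_l+1)\bm e=2$, Cauchy--Schwarz gives $(A_l+1)^{-1}\succeq\frac12\bm e\bm e^T$ at every width. As $Z_l\bm e=1$, it follows that $E_l\succeq\frac12\ip{\cdot,1}_\cH1$, also in the limit. Therefore $P_\circ\succeq\frac H2\cL\cL^*$. Under Assumption \ref{as:pde}, the subspace $\cL\cB$ is again invariant, and the spectrum of $P_\circ$ on it lies in $[H/(2\gamma),1/\eta]$. This proves (1).

For (2), we have $r(0)=\cL(u(0)-u^\star)$ and
\[
\|(I-\eta P_\circ)^k\cL\|^2\le\frac2H\big\|P_\circ(I-\eta P_\circ)^{2k}\big\|\le\frac2H\sup_{t\ge0}te^{-2\eta kt}\le\frac1{\eta Hk}. \qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:T}
Let $\mathcal Z$ be $\cH$, or the space of affine functions with the norm $\|\cdot\|_\cA$. Then $T$ extends to a bounded operator from $\cB\otimes\mathcal Z$ to $L^2(\nu)$.
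\end{lemma}
\begin{proof}
In both cases $|\partial^\alpha z(x)|\lesssim\|z\|_{\mathcal Z}$ for $|\alpha|\le q$ and $x\in\bar D$. Write $F=\sum_iv_i\otimes z_i$ with the $z_i$ orthonormal. Bessel's inequality gives $\sum_i|\partial^\alpha z_i(x)|^2\lesssim1$. By \eqref{eq:leib} and Cauchy--Schwarz, $|TF(x)|^2\lesssim\sum_{i,\alpha}|\cL_\alpha v_i(x)|^2$. The integral of the right side is $\|F\|_{\cB\otimes\mathcal Z}^2$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\nu$ be uniform on $D$, and let $S,S'$ be linear differential operators. Let $x=(\xi,\zeta)$ be linear coordinates split into two groups. One group may be empty, in which case its integral is omitted. Suppose that there are nonnegative quadratic forms $\mathfrak b_\xi$ and $\mathfrak a_\zeta$ such that, for $v\in\rho C^\infty$ and $z\in C^\infty$,
\begin{gather*}
|Sv(x)|^2\le\mathfrak b_\xi(v),\qquad|S'z(x)|^2\le\mathfrak a_\zeta(z)\qquad\text{a.e. in }D,\\
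\int\mathfrak b_\xi(v)\,d\xi\lesssim\|v\|_\cB^2,\qquad\int\mathfrak a_\zeta(z)\,d\zeta\lesssim\|z\|_\cA^2 .
\end{gather*}
Then $\|\sum_iSv_i\,S'z_i\|\lesssim\|\sum_iv_i\otimes z_i\|_{\cB\otimes\cA}$ for all finite sums.
\end{lemma}
\begin{proof}
Let $X_\xi$ and $Y_\zeta$ be the Gram matrices of $(v_i)$ and $(z_i)$ for the two forms. Let $X$ and $Y$ be their Gram matrices in $\cB$ and $\cA$. The trace of a product of positive semidefinite matrices is monotone in each factor. Hence $|\sum_iSv_i\,S'z_i|^2\le\tr(X_\xi Y_\zeta)$ almost everywhere, and
\[
\iint\tr(X_\xi Y_\zeta)\,d\xi\,d\zeta=\tr\Big(\int X_\xi\,d\xi\int Y_\zeta\,d\zeta\Big)\lesssim\tr(XY)=\Big\|\sum_iv_i\otimes z_i\Big\|_{\cB\otimes\cA}^2 . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:series}
Let $\bm w$ have independent standard Gaussian or uniform sign entries, and let $\bm F$ be a smooth random function independent of $\bm w$. Then $\|\bm w\cdot\bm F\|_{C^s(U)}\prec|\bm F|_{s+N}$.
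\end{lemma}
\begin{proof}
Condition on $\bm F$, and let $k\ge2$. By Minkowski's inequality and the sub-Gaussian moment bound, the $k$-th moment of $\|\bm w\cdot\bm F\|_{H^{s+N}(U)}$ is at most $C_{k,s}|\bm F|_{s+N}^k$. The Sobolev embedding and Markov's inequality give the claim.
\end{proof}

\begin{lemma}\label{lem:r0}
If $m\ge C/\delta$, then with probability at least $1-\delta$ the residual $r(0)$ lies in
\[
\big\{\cL(\rho w)-f:\ \|w\|_{H^{q+N+1}(U)}\le C\delta^{-1/2}\big\},
\]
which is a compact subset of $L^2(\nu)$.
\end{lemma}
\begin{proof}
Let $w=\ba\cdot\sigma(\bh_H)/\sqrt m$. Given the hidden weights, the mean of $\|w\|_{H^{q+N+1}}^2$ is at most $C|\bz_{H+1}|_{q+N+1}^2$. By Lemma \ref{lem:init}(1), this is bounded by a constant with probability at least $1-1/m$. Markov's inequality gives the bound on $w$. The set is compact because closed balls of $H^{q+N+1}(U)$ are compact in $\cH$, by Rellich's theorem.
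\end{proof}

\end{document}
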